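\documentclass[11pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\YX}{\mathcal{Y}_{\mathrm{X}}}
\newcommand{\YD}{\mathcal{Y}_{\mathrm{D}}}
\newcommand{\cp}{\mathbf{P}}
\newcommand{\cnp}{\mathbf{NP}}
\newcommand{\totalp}{\mathbf{TotalP}}
\newcommand{\Faces}{\textsc{Faces}}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\cone}{cone}
\DeclareMathOperator{\poly}{poly}

\title{Output-sensitive Complexity of Multiobjective\\
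Linear Programming without an Ideal Point}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For a fixed number of objectives, the extreme points of the upper image of a
multiobjective linear program can be enumerated in output-polynomial time if an
ideal point exists. Bökler, Ehrgott, Morris and Mutzel conjectured that this
assumption is unnecessary. We show that, unless $\cp=\cnp$, the conjecture fails
for three objectives, even if only one of them is unbounded below: deciding
whether there is a second extreme point is $\cnp$-complete.
For minimum-cost flow problems with input size $L$ and a fixed number $d\ge3$ of
objectives, time $L^{\cO(\log L)}$ times a polynomial in the output size
suffices, and under the Exponential Time Hypothesis the exponent $\log L$ is
optimal up to a constant factor.
Finally, assuming $\cp\ne\cnp$, we determine all fixed $d$ and $j$ for which the
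nondominated $j$-dimensional faces of a pointed upper image can be enumerated in
output-polynomial time, with and without an ideal point.
\end{abstract}

\section{Introduction}

Multiobjective linear programming is one of the main examples of a problem that
is regarded as easy in output-sensitive complexity. The theorem behind this view
assumes that every objective is bounded below. In this paper, we show that the
assumption is essential. The problem in question is the following, cf.\
\citet[Definition~5.1]{BEMM17}.

\begin{definition}[Multiobjective Linear Programming (MOLP)]\label{def:molp}
An instance consists of rational matrices $A$ and $C$ and a rational vector $b$,
where $C$ has $d$ rows. Its \emph{image} is $\Y:=\{Cx\mid Ax\ge b\}$ and its
\emph{upper image} is the polyhedron $\cP:=\Y+\RR^d_{\ge}$. The task is to
enumerate the set $\YX$ of extreme points of $\cP$.
\end{definition}

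An instance \emph{has an ideal point} if each of the $d$ objectives attains a
finite minimum. The extreme points are the outcomes that are uniquely optimal
for some weighted sum of the objectives. They remain meaningful without an ideal
point, since a weighted sum can be bounded although a single objective is not.

\subsection{Known Complexity Results for MOLP}

\citet{BM15} proved that instances with an ideal point can be solved in
output-polynomial time for every fixed $d$; see also \citet{B18}.
\citet[Sections~5 and~6]{BEMM17} conjectured that the problem of
Definition~\ref{def:molp} has an output-sensitive algorithm, and they list the
removal of the ideal point assumption as their first open question.

The conjecture is of interest for fixed $d$. If $d$ is part of the input, the
objectives $x\mapsto(x,-\mathbf{1}^Tx)$, as used by \citet{LW16}, turn the
vertices of any polyhedron into the extreme points of an upper image.
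\citet{KBBEG08} showed that the vertices of a polyhedron cannot be enumerated in
output-polynomial time unless $\cp=\cnp$. This argument gives nothing for fixed
$d$, because a system of inequalities in a fixed number of variables has only
polynomially many vertices. We are not aware of published work that decides the
conjecture for any fixed $d\ge3$.

\subsection{Related Constructions in Parametric Optimization}

Our reductions build on several known ideas. Small linear programs can have
exponentially many vertices in a planar projection \citep{M80,G83}. The folding
construction that we use to place them on a parabola is in the spirit of
\citet{BN01} and \citet{Y17}. \citet{PV91} and \citet{M96} encoded $\cnp$-hard
problems in the question whether a planar projection of a polytope reaches a
quadratic curve, and \citet{DS19} encoded them in parametric flow problems. The
additional step here is to replace the curve by a polygon with a compact linear
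description and to move this polygon into the recession cone. Its exponentially
many vertices then contribute nothing to the output.

For networks, we adapt the mirroring idea from the lower bounds for parametric
shortest paths by \citet{C83}, \citet{MS01} and \citet{GR19}. Quasi-polynomial
upper bounds for that problem go back to \citet{G80}. Several parameters are
treated by \citet{GR19} and by \citeauthor{CGR}.

\subsection{Results and Organization}

Section~\ref{sec:prelim} contains the definitions and the results that we cite.
In Section~\ref{sec:suff}, we record that for fixed $d$ the theorem of Bökler
and Mutzel extends to all upper images with an extreme point, provided that the
extreme directions are counted as output. In particular, the conjecture holds
for $d=2$.

Section~\ref{sec:hard} contains the main result. For every 3-CNF formula, we
construct an instance with three objectives whose extreme points are the origin
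and one point for each satisfying assignment. Two of the objectives are
nonnegative, and all coefficients lie in $\{-1,0,1\}$. Hence the conjecture is
false for every $d\ge3$ unless $\cp=\cnp$. Both the number of objectives and the
number of unbounded objectives are the smallest possible.

In Section~\ref{sec:flow}, we show that under the Exponential Time Hypothesis
the conjecture fails even for minimum-cost flows, and we give a matching
quasi-polynomial upper bound. \citet{BEMM17} also mention the enumeration of
nondominated facets as an alternative definition of MOLP.
Section~\ref{sec:faces} treats nondominated faces of all dimensions. If
$\cp\ne\cnp$ and $d\ge3$ is fixed, then on upper images with an extreme point
only the edges can be enumerated in output-polynomial time. An ideal point adds
the extreme points, but no other dimension.

\section{Preliminaries}\label{sec:prelim}

We write $[a:b]$ for the set of integers between $a$ and $b$, and $L$ for the
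encoding length of an instance. Inequalities between vectors, including strict
ones, are componentwise. For standard facts on polyhedra and linear programming
we refer to \citet{S86}. In particular, a point of a polyhedron is extreme if
and only if it is the unique minimizer of a linear function. On an upper image,
the weight vector $\lambda$ of such a function satisfies $\lambda>0$.

The upper image of a feasible instance has the recession cone
\[
K=\{Cx\mid Ax\ge0\}+\RR^d_{\ge}.
\]
We call the instance and its upper image \emph{pointed} if $\YX\ne\emptyset$.
For a feasible instance, this means that $K$ contains no line. In this case,
$\YD$ denotes the set of extreme rays of $K$, the \emph{extreme directions}.

An enumeration algorithm is \emph{output-sensitive} if its running time is
polynomial in the input size and the number of objects to be output. The class
of problems with such an algorithm is $\totalp$. We use the following result as
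a black box.

\begin{theorem}[{\citealp{BM15}; \citealp[Theorem~5.3]{BEMM17}}]\label{thm:bm}
For every fixed $d$, the extreme points of an MOLP instance with an ideal point
can be enumerated in time $\poly(L,|\YX|)$.
\end{theorem}

Our lower bounds use the clocking argument of \citet{LLK80}. Suppose that an
enumeration algorithm halts within a known time bound on all instances with
exactly one extreme point. Running it for that many steps decides whether a
given instance has exactly one extreme point. The same applies to deciding
whether an output is empty.

A \emph{3-CNF formula} has $n\ge1$ variables and $m\ge1$ clauses, each with one
to three literals. The \emph{Exponential Time Hypothesis} (ETH) states that, for
some $c>0$, satisfiability of such formulas cannot be decided in time
$\cO(2^{cn})$. By \citet{IPZ01}, it also excludes time $\cO(2^{c(n+m)})$ for
some $c>0$.

\section{A Sufficient Condition for Output-sensitivity}\label{sec:suff}

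We first note that the extreme directions are the only possible obstacle. The
proof combines the usual homogenization of a polyhedron with the additional
objective of \citet{LW16}.

\begin{proposition}\label{prop:dir}
Let $d$ be fixed. One can decide in polynomial time whether an MOLP instance is
pointed. If it is, then $\YX$ and $\YD$ can be enumerated in time
$\poly(L,|\YX|+|\YD|)$.
\end{proposition}

\begin{proof}
We test feasibility first. By Farkas' lemma, the dual cone of $K$ is
\[
K^*=\{\lambda\ge0\mid C^T\lambda=A^Tu\text{ for some }u\ge0\}.
\]
We greedily compute a maximal linearly independent subset of $K^*$. To extend
the current set, we take a basis of its orthogonal complement and search, for
each basis vector $a$, for some $\lambda\in K^*$ with $a^T\lambda=1$ or
$a^T\lambda=-1$. These are linear programs. The instance is pointed if and only
if we obtain $d$ vectors. In this case their sum $\lambda$ is positive on
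$K\setminus\{0\}$. Let $\beta:=1-\min_{y\in\cP}\lambda^Ty$, and consider the
cone
\[
H:=\{(y,t)\mid t\ge0,\ y\ge Cx,\ Ax\ge tb\text{ for some }x\}
=\cone(\cP\times\{1\})\cup(K\times\{0\}).
\]
Its extreme rays correspond to the extreme points and the extreme directions of
$\cP$. The function $\lambda^Ty+\beta t$ is positive on $H\setminus\{0\}$.
Hence the points of $H$ with $\lambda^Ty+\beta t=1$ form a polytope whose
vertices correspond to these rays.

Now minimize the $d+2$ objectives $(y,t,-\mathbf{1}^Ty-t)$ over the system
describing this polytope. The image is an affine copy of the polytope, so an
ideal point exists. The image is also the face of the new upper image on which
the sum of all coordinates is minimal. Thus the extreme points of the new upper
image are exactly the vertices of the image, and Theorem~\ref{thm:bm} applies.
\end{proof}

A pointed cone in the plane has at most two extreme rays, which gives the
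following.

\begin{corollary}\label{cor:two}
MOLP with two objectives is in $\totalp$, whether or not an ideal point exists.
\end{corollary}

\section{A Hard Problem: Three Objectives without an Ideal Point}\label{sec:hard}

The reduction has two parts. We first show that an unbounded third objective can
be used to compare two biobjective problems. We then construct two biobjective
problems that differ exactly at the satisfying assignments of a formula.

\subsection{Comparing Two Biobjective Problems}

\begin{lemma}\label{lem:diff}
Let $Q\ne\emptyset$ and $R$ be polytopes in the open positive quadrant of
$\RR^2$. Let $Q^+:=Q+\RR^2_{\ge}$ and $U:=\conv(Q\cup R)+\RR^2_{\ge}$. Suppose
that an MOLP instance has the image
\begin{equation}\label{eq:image}
\Y=\conv\bigl(\{0\}\cup(R\times\{-1\})\bigr)+\cone(Q\times\{-1\}).
\end{equation}
Then $\YX$ consists of the origin and the points $(v,-1)$, where $v$ is an
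extreme point of $U$ outside $Q^+$. In particular, $|\YX|=1$ if and only if
$R\subseteq Q^+$.
\end{lemma}

\begin{proof}
Let $h(\lambda):=\min_{y\in Q}\lambda^Ty$ for $\lambda\in\RR^2$. A weight vector
$(\lambda,\mu)$ has a unique minimizer on $\cP$ if and only if it has a unique
minimizer on the first summand of \eqref{eq:image} and is positive on all
nonzero vectors of $\cone(Q\times\{-1\})+\RR^3_{\ge}$. The second condition
reads
\[
\lambda>0\quad\text{and}\quad0<\mu<h(\lambda).
\]
For $\lambda=(1,1)$ and small $\mu>0$, the unique minimizer is the origin.

Every other extreme point has the form $(v,-1)$ with $v\in R$. Such a point is
the unique minimizer on the first summand if and only if $v$ is the unique
minimizer of $\lambda$ on $R$ and $\lambda^Tv<\mu$. Since $\lambda^Tv>0$, we
conclude that $(v,-1)\in\YX$ if and only if there is a $\lambda>0$ such that
\begin{equation}\label{eq:cond}
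v\text{ is the unique minimizer of }\lambda\text{ on }R
\quad\text{and}\quad\lambda^Tv<h(\lambda).
\end{equation}
If \eqref{eq:cond} holds, then $v$ is the unique minimizer of $\lambda$ on $U$
and $v\notin Q^+$. Conversely, an extreme point $v$ of $U$ outside $Q^+$ lies in
$R$ and is the unique minimizer on $U$ of some $\lambda>0$. This $\lambda$
satisfies \eqref{eq:cond}. Finally, all extreme points of $U$ lie in $Q^+$ if
and only if $R\subseteq Q^+$.
\end{proof}

\subsection{Truth Assignments on a Parabola}

For $n\ge1$, let $Z_n$ be the set of all $(p,q)\in\RR^{2n}_{\ge}$ with
\begin{equation}\label{eq:fold}
p_i+q_i=2^{i-1}+u_{i-1}\qquad(i\in[1:n]),
\end{equation}
where we abbreviate $u_0:=0$ and $u_i:=p_i-q_i$. We consider two affine
functions on $Z_n$, namely
\[
z:=u_n\qquad\text{and}\qquad w:=\sum_{i=1}^n\bigl(4^{i-1}+2^iu_{i-1}\bigr).
\]
Let $O_n$ be the set of the $2^n$ odd integers of absolute value less than
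$2^n$.

\begin{lemma}\label{lem:cube}
The set $Z_n$ is a polytope with the following properties.
\begin{enumerate}
\item At every vertex and for every $i$, one of $p_i,q_i$ is zero and the other
is at least $1$. Each of the $2^n$ possible patterns occurs at exactly one
vertex.
\item The function $z$ maps the vertices bijectively to $O_n$, and $w=z^2$ at
every vertex.
\item If $u_i^k$ denotes the value of $u_i$ at the vertex with $z=k$, then
$|u_i^k-u_i^l|\le|k-l|$ for all $k,l\in O_n$.
\end{enumerate}
\end{lemma}

\begin{proof}
By induction, \eqref{eq:fold} gives $|u_i|\le p_i+q_i\le2^i-1$. Hence $Z_n$ is
bounded and $p_i+q_i\ge1$. There are $n$ equations, so a vertex has at most $n$
positive coordinates. It therefore has exactly one in each pair. Conversely,
once we choose which variable of each pair vanishes, \eqref{eq:fold} determines
a unique feasible point, which is a vertex. This proves the first claim.

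At a vertex, we have
\begin{equation}\label{eq:abs}
|u_i|=2^{i-1}+u_{i-1}.
\end{equation}
Thus $u_1=\pm1$ and all of $u_1,\dots,u_n$ are odd, so $z\in O_n$. Moreover,
$u_{i-1}=|u_i|-2^{i-1}$ is a $1$-Lipschitz function of $u_i$. This proves the
third claim. It also shows that $z$ is injective on the $2^n$ vertices, and
hence bijective. Squaring \eqref{eq:abs} gives
$u_i^2-u_{i-1}^2=4^{i-1}+2^iu_{i-1}$, and summing over $i$ gives $z^2=w$.
\end{proof}

We call the vertex with $z=k$ simply \emph{vertex $k$}. It represents the truth
assignment in which the $i$-th variable is true if and only if $p_i>0$. The
\emph{value} of the $i$-th positive literal is $p_i$, and that of its negation
is $q_i$. Given a 3-CNF formula $\varphi$ with $n$ variables, we obtain
$Z_\varphi\subseteq Z_n$ by requiring, for each clause, that the values of its
literals sum to at least $1$. Let $S\subseteq O_n$ be the set of vertices that
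represent satisfying assignments. By Lemma~\ref{lem:cube}, these vertices belong
to $Z_\varphi$.

The polytope $Z_\varphi$ also contains fractional points. To control them, we
use the affine functions
\[
f_k:=w-2kz+k^2\qquad(k\in O_n).
\]
The value of $f_k$ at vertex $l$ is $(l-k)^2$.

\begin{lemma}\label{lem:valid}
Let $k\in O_n$. Then $f_k\ge|z-k|$ on $Z_n$. If $k\notin S$, then $f_k\ge1$ on
$Z_\varphi$.
\end{lemma}

\begin{proof}
The linear inequalities $f_k\ge z-k$ and $f_k\ge k-z$ hold at every vertex $l$,
because $l-k$ is an integer. Hence they hold on $Z_n$.

Now let $k\notin S$, and choose a clause that is violated at vertex $k$.
Consider one of its literals, belonging to the $i$-th variable, and a vertex
$l$. If the literal is false at $l$, its value there is zero. Otherwise $u_i^l$
and $u_i^k$ have opposite signs, and its value is
\[
|u_i^l|=|u_i^l-u_i^k|-|u_i^k|\le|l-k|-1\le\tfrac14(l-k)^2.
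\]
So the values of the literals of this clause sum to at most $\frac34f_k$ at all
vertices, and thus on all of $Z_n$. On $Z_\varphi$ the sum is at least $1$, so
$f_k\ge\frac43$.
\end{proof}

Next, we map the parabola to a decreasing convex curve. Let $D:=2^{n+2}$ and
\[
\Phi(z,w):=(D^2+2Dz+w,\ D^2-2Dz+w),\qquad
\gamma(k):=\Phi(k,k^2)=\bigl((D+k)^2,(D-k)^2\bigr).
\]
For $|k|<D$, the weight vector $\lambda^k:=\frac1{2D}(D-k,D+k)$ is positive and
satisfies
\begin{equation}\label{eq:weight}
(\lambda^k)^T\gamma(l)=D^2-k^2+(l-k)^2.
\end{equation}
Let $R$ be the image of $Z_\varphi$ under $\Phi(z,w)$. Let $Q$ be the image of
$Z_{n+1}$ under $\Phi(z+1,w+2z+1)$, where $z$ and $w$ now refer to $Z_{n+1}$.
With the set $E:=\{k+1\mid k\in O_{n+1}\}$ of even integers,
Lemma~\ref{lem:cube} gives
\[
Q=\conv\gamma(E)\qquad\text{and}\qquad
\gamma(S)\subseteq R\subseteq\conv\gamma(O_n).
\]
In particular, both polytopes lie in the open positive quadrant. Note that
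$k\pm1\in E$ for every $k\in O_n$.

\begin{lemma}\label{lem:new}
The extreme points of $U=\conv(Q\cup R)+\RR^2_{\ge}$ outside $Q^+$ are exactly
the points $\gamma(k)$ with $k\in S$.
\end{lemma}

\begin{proof}
Let $U':=\conv\gamma(E\cup S)+\RR^2_{\ge}$. Clearly $U'\subseteq U$. For the
converse, we show $R\subseteq U'$. Take a point of $Z_\varphi$ and choose
$k\in O_n$ with $|z-k|\le1$. In the $(z,w)$-plane, the chord of the parabola
$w=z^2$ from $k-1$ to $k+1$ is given by $f_k=1$. The two chords from $k$ to
$k\pm1$ are given by $f_k=|z-k|$. We use the former if $k\notin S$ and the
latter if $k\in S$. By Lemma~\ref{lem:valid}, the point $(z,w)$ then lies on or
vertically above a chord whose ends belong to $E\cup S$. Increasing $w$
increases both components of $\Phi$, so $\Phi(z,w)\in U'$. Thus $U=U'$.

It follows that every extreme point of $U$ outside $Q^+$ lies in $\gamma(S)$.
Conversely, let $k\in S$. By \eqref{eq:weight}, the point $\gamma(k)$ is the
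unique minimizer of $\lambda^k$ on $U'$, and its value is smaller than that of
every point of $Q^+$.
\end{proof}

\subsection{The Reduction}

\begin{theorem}\label{thm:main}
Given a 3-CNF formula $\varphi$ with $n$ variables and $m$ clauses, one can
construct in polynomial time an MOLP instance with three objectives and the
following properties.
\begin{enumerate}
\item The set $\YX$ consists of the origin and one further point for each
satisfying assignment of $\varphi$. The assignment can be computed from the
point in polynomial time.
\item The first two objectives are nonnegative on the feasible set.
\item The matrix $A$ has $\cO(n+m)$ rows and columns, and all entries of $A$,
$b$ and $C$ lie in $\{-1,0,1\}$.
\end{enumerate}
\end{theorem}

\begin{proof}
Take the system defining $Z_\varphi$ together with the affine map onto $R$, and
multiply all constant terms by a new variable $\sigma$. For $\sigma>0$, the
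solutions form the set $\sigma Z_\varphi$, which is mapped onto $\sigma R$. For
$\sigma=0$, the equations \eqref{eq:fold} force all variables to vanish. Do the
same with the system for $Z_{n+1}$ and the map onto $Q$, using disjoint
variables and a new variable $\tau$. Add the constraints $0\le\sigma\le1$ and
$\tau\ge0$. The first two objectives are the sum of the two maps, and the third
objective is $-\sigma-\tau$.

The image of this instance is \eqref{eq:image}, also if $Z_\varphi$ is empty.
This proves the second property. Lemmas~\ref{lem:diff} and~\ref{lem:new} give
\[
\YX=\{0\}\cup\bigl\{\bigl((D+k)^2,(D-k)^2,-1\bigr)\bigm|k\in S\bigr\}.
\]
From a nonzero $y\in\YX$ we recover $k=(y_1-y_2)/(4D)$, and then the assignment
from \eqref{eq:abs}. This proves the first property.

All linear forms in the constraints and objectives can be evaluated with
$\cO(n+m)$ additions and subtractions in total. Indeed, multiples of $\sigma$,
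$\tau$ and $z$ by powers of two are obtained by repeated doubling, and the sum
$\sum_i2^iu_{i-1}$ by Horner's rule. Introduce one variable and one equation for
each operation. A doubling of $x$ is written as $x'=x$ and $x''=x+x'$. This does
not change the image, and writing each equation as two inequalities gives the
third property.
\end{proof}

\begin{corollary}\label{cor:main}
Let $d\ge3$ be fixed. It is $\cnp$-complete to decide whether $|\YX|\ge2$, and
MOLP with $d$ objectives is not in $\totalp$ unless $\cp=\cnp$. Both statements
hold even if all coefficients lie in $\{-1,0,1\}$ and only one objective is
unbounded below.
\end{corollary}

\begin{proof}
Adding an objective that is identically zero replaces $\YX$ by
$\YX\times\{0\}$. Hence hardness follows from Theorem~\ref{thm:main} and the
clocking argument.

For membership in $\cnp$, observe that an extreme point is the image of the
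whole optimal face of some weighted-sum problem. It is therefore the image of a
minimal face of $\{x\mid Ax\ge b\}$ and has polynomial encoding length. A point
$y$ is extreme if and only if
$\{\delta\mid y+\delta\in\cP,\ y-\delta\in\cP\}=\{0\}$, which can be tested by
linear programming. So two distinct extreme points form a certificate.
\end{proof}

Let $N$ be the number of rows plus the number of columns of $A$. The last proof
shows that $\YX$ can be found in time $2^{\cO(N)}\poly(L)$ by inspecting all
minimal faces. Since $N=\cO(n+m)$ in Theorem~\ref{thm:main}, this is essentially
optimal even when the output is a single point.

\begin{corollary}
Under ETH, there is a $c>0$ such that no enumeration algorithm for MOLP with
three objectives halts in time $2^{cN}\poly(L)$ on all instances with $|\YX|=1$.
\end{corollary}

\section{Multiobjective Minimum-cost Flows}\label{sec:flow}

The constraint matrices of Section~\ref{sec:hard} have exponentially large
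subdeterminants, so one might hope that the conjecture holds for network
problems. We show that, under ETH, it fails there by a quasi-polynomial factor.

\begin{definition}[Multiobjective Minimum-cost Flow Problem]
We are given a directed graph with rational node supplies, arc capacities that
are nonnegative rationals or $\infty$, and arc costs $c(e)\in\mathbb{Q}^d$. The
task is to solve the MOLP instance whose feasible set consists of all
nonnegative real flows that meet the supplies and respect the capacities.
\end{definition}

\subsection{An Upper Bound}

\begin{theorem}\label{thm:flowup}
For every fixed $d$, the multiobjective minimum-cost flow problem can be solved
in time $L^{\cO(\log L)}\poly(|\YX|)$.
\end{theorem}

\begin{proof}
By Proposition~\ref{prop:dir}, it suffices to show $|\YD|\le L^{\cO(\log L)}$.
We use the doubling argument known from parametric shortest paths. Let $N\ge2$
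bound the numbers of nodes and arcs, and discard all arcs of finite capacity.
The cone $K$ is generated by the unit vectors and the costs of the remaining
directed cycles.

A \emph{table of level $i$} contains, for each ordered pair of nodes, one walk
with at most $2^i$ arcs between them, if such a walk exists. Empty walks are
allowed. The table is \emph{optimal for} $\lambda\in\RR^d$ if each of its walks
is shortest, with respect to $\lambda^Tc$, among the walks with the same ends
and at most $2^i$ arcs. We claim that some set of at most $(N^4+1)^{d(i+1)}$
tables of level $i$ contains an optimal table for every $\lambda$.

Recall that $h$ hyperplanes divide $\RR^d$ into at most $(h+1)^d$ closed cells.
At level $0$, the candidates are the arcs and the empty walks. Comparing them
gives at most $N^4$ hyperplanes, and one table is optimal throughout each cell.
Now fix a table of level $i$. If it is optimal for $\lambda$, then for each pair
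of nodes a shortest walk of level $i+1$ is among at most $N$ concatenations of
two of its walks. Comparing these candidates again gives at most $N^4$
hyperplanes. So each table needs at most $(N^4+1)^d$ successors, and the claim
follows.

Let $\mathcal W$ be the set of closed walks in the chosen tables of level
$\lceil\log_2N\rceil$. If $\lambda^Tc(W)\ge0$ for all $W\in\mathcal W$, then no
directed cycle is negative with respect to $\lambda^Tc$. By Farkas' lemma, the
cost of every cycle lies in $\cone c(\mathcal W)$. Conversely, closed walks
decompose into cycles. Hence $c(\mathcal W)$ and the unit vectors generate $K$,
and $|\YD|\le|\mathcal W|+d\le N^{\cO(\log N)}$.
\end{proof}

\subsection{A Matching Lower Bound}

We need a network that replaces $Z_n$. Fix $r\ge1$ and let $B:=2^r$. We
construct layered acyclic graphs $G_0,\dots,G_r$ whose arc lengths are affine
functions of a parameter $\theta$. For an integer $\theta\in[0:B^r-1]$, the
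shortest paths in $G_j$ will display the first $j$ digits of $\theta$ in base
$B$.

Each layer has one node for every \emph{height} in $[0:rB]$. A \emph{traversal}
is a path from the first layer to the last. The \emph{step} of an arc is the
height of its head minus the height of its tail. The \emph{translate} $P+a$ is
obtained by adding $a$ to all heights of $P$, provided that they stay in range.

The graph $G_0$ has a single layer. The graph $G_j$ consists of a copy of
$G_{j-1}$, followed by a copy of $G_{j-1}$ with all arcs reversed. The two
copies are joined by all \emph{link arcs} with a step in $[0:B-1]$. Thus $G_j$
has $2^j$ layers. A traversal of $G_j$ is a pair $(P,P')$ of traversals of
$G_{j-1}$, the second run backwards, such that the final height of $P'$ exceeds
that of $P$ by some $a\in[0:B-1]$.

We define the \emph{reading} of a traversal by $\rho_0:=0$ and
\[
\rho_j(P,P'):=\rho_{j-1}(P)+aB^{r-j}.
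\]
The reading is a sum of nonnegative arc values $\rho_j(e)$, each depending only
on the layer and the step of $e$. It lies in $[0:B^r-1]$. The base-$B$ digits of
$\rho_r(P)$ are the steps that $P$ takes at $r$ fixed layers.

Let $\mu_j(P):=\sum_{e\in P}h(e)\rho_j(e)$, where $h(e)$ is the height of the
tail of $e$. Then
\begin{equation}\label{eq:moment}
\mu_j(P+a)-\mu_j(P)=a\,\rho_j(P).
\end{equation}
This identity lets us multiply a new digit by the earlier ones using additive
costs only. With $T:=(4r+7)B^{r+1}$, the \emph{length} of a traversal is defined
by $\ell_0^\theta:=0$ and
\begin{equation}\label{eq:length}
\begin{split}
\ell_j^\theta(P,P'):={}&T\bigl(\ell_{j-1}^\theta(P)+\ell_{j-1}^\theta(P')\bigr)\\
&+2\mu_{j-1}(P')-2\mu_{j-1}(P)+B^{r-j}a(a+1)-a(2\theta+1).
\end{split}
\end{equation}
Every term is a sum over the arcs of one copy or depends only on the link arc.
So $\ell_j^\theta$ is a sum of arc lengths. These are affine in $\theta$, with
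integer coefficients of $\cO(r^3)$ bits.

\begin{lemma}\label{lem:read}
For every $k\in[0:B^r-1]$, each traversal of $G_r$ that is shortest with respect
to $\ell_r^k$ has reading $k$.
\end{lemma}

\begin{proof}
Write $k=\sum_{i=1}^ra_iB^{r-i}$ in base $B$, and let
$k_j:=\sum_{i=1}^ja_iB^{r-i}$. We show by induction that the shortest traversals
of $G_j$ are exactly the translates of one traversal $P_j$, which has reading
$k_j$ and heights in $[0:jB]$. This is clear for $j=0$.

Let $j\ge1$. For $\theta=k$, the second line of \eqref{eq:length} has absolute
value at most $(2r+3)B^{r+1}<T/2$. All lengths are integers, and
$(P_{j-1},P_{j-1})$ is a traversal. Hence both parts of a shortest traversal
$(P,P')$ are shortest in $G_{j-1}$. By induction, they are translates of
$P_{j-1}$, so $P'=P+a$.

On all such pairs, the first line of \eqref{eq:length} is constant. By
\eqref{eq:moment}, the second line equals
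\[
g(a):=B^{r-j}a(a+1)-a\bigl(2(k-k_{j-1})+1\bigr).
\]
The difference $g(a)-g(a-1)=2\bigl(aB^{r-j}-(k-k_{j-1})\bigr)-1$ is negative for
$a\le a_j$ and positive for $a>a_j$. So $a_j$ is the unique minimizer of $g$.
The shortest traversals are therefore exactly the translates of
$P_j:=(P_{j-1},P_{j-1}+a_j)$, which has the required reading and heights.
\end{proof}

\begin{theorem}\label{thm:flowlow}
Under ETH, there is a $c>0$ such that no enumeration algorithm for the
minimum-cost flow problem with three objectives halts in time
$\cO(L^{c\log L})$ on all instances with $|\YX|=1$. This holds even if all
capacities are infinite, one unit is sent from a single source to a single sink,
and two of the three cost functions are nonnegative.
\end{theorem}

\begin{proof}
Let $\varphi$ be a 3-CNF formula with $n$ variables and $m=\cO(n^3)$ clauses.
Let $r:=\lceil\sqrt n\,\rceil$. The integers in $[0:B^r-1]$ have $r^2\ge n$
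bits, and we regard them as truth assignments. Let $G$ be the graph $G_r$ with
an additional source and sink, joined to the first and last layer by arcs of
length zero. We write $\rho:=\rho_r$ and $\ell^\theta:=\ell_r^\theta$, and we
build two acyclic graphs from $G$.

The \emph{reference graph} consists of three parallel copies of $G$, indexed by
$\eta\in\{-1,0,1\}$. In copy $\eta$, a path $P$ has length
$T\ell^\theta(P)+4\eta\rho(P)+|\eta|-4\eta\theta$. The last two terms are placed
on the arcs leaving the source. The length of a shortest path in the reference
graph is thus
\[
F_Q(\theta)=\min_P\bigl(T\ell^\theta(P)-\Delta^\theta(P)\bigr),
\qquad\text{where }\Delta^\theta(P):=\max\{0,\ 4|\rho(P)-\theta|-1\}.
\]

The truth value of a literal under $\rho(P)$ depends only on the step of $P$ at
one fixed layer. Deleting arcs at this layer gives a subgraph of $G$ whose
source-sink paths are exactly those whose reading satisfies the literal. For
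each clause, we compose the subgraphs of its literals in parallel. The
\emph{formula graph} is the series composition of these $m$ clause graphs. We
multiply its lengths by $T/m$ and subtract $1/m$ on the arcs leaving its source.
The length of a shortest path is then
\[
F_R(\theta)=\min_{P_1,\dots,P_m}\frac1m\Bigl(\sum_{i=1}^mT\ell^\theta(P_i)-1\Bigr),
\]
where $\rho(P_i)$ has to satisfy the $i$-th clause.

We claim that $\varphi$ is satisfiable if and only if $F_R(\theta)<F_Q(\theta)$
for some real $\theta\in[0,B^r]$.

Let $k$ be a satisfying assignment, and let $f:=\min_P\ell^k(P)$. By
Lemma~\ref{lem:read}, a path with $\ell^k(P)=f$ has reading $k$, so
$\Delta^k(P)=0$. Every other path has $\ell^k(P)\ge f+1$ and
$\Delta^k(P)\le4B^r\le T$. Hence $F_Q(k)=Tf$. Using one shortest path for all
clauses gives $F_R(k)\le Tf-1/m$.

Conversely, suppose that $F_R(\theta)<F_Q(\theta)$, and let $P_1,\dots,P_m$
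attain $F_R(\theta)$. Averaging the inequalities
$F_Q(\theta)\le T\ell^\theta(P_i)-\Delta^\theta(P_i)$ yields
\[
F_Q(\theta)\le F_R(\theta)+\frac1m\Bigl(1-\sum_{i=1}^m\Delta^\theta(P_i)\Bigr).
\]
Thus $\Delta^\theta(P_i)<1$, that is, $|\rho(P_i)-\theta|<\frac12$ for all $i$.
The readings are integers, so they are all equal. Their common value satisfies
every clause, which proves the claim.

We now pass to two objectives. The cost vector of an arc consists of its lengths
at $\theta=0$ and at $\theta=B^r$. Nonnegative weight vectors with sum $1$ then
correspond to the values $\theta\in[0,B^r]$. Source-sink paths have $2^r+1$ arcs
in the reference graph and $m(2^r+1)$ arcs in the formula graph. We add
$m\Gamma$ to both costs of each arc of the former and $\Gamma$ to both costs of
each arc of the latter. This shifts all path costs equally, and some $\Gamma$
with $\cO(r^3)$ bits makes all costs positive. Let $Q$ and $R$ be the convex
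hulls of the path costs in the reference graph and the formula graph,
respectively. By the claim and the separating hyperplane theorem,
$R\subseteq Q^+$ if and only if $\varphi$ is unsatisfiable.

It remains to assemble the network. All arcs so far get third cost zero. We
identify the sink of the formula graph and the source of the reference graph to
a node $t$. We add a node $s$ and three arcs:
\begin{itemize}
\item an arc from $s$ to $t$ with cost $(0,0,0)$,
\item an arc from $s$ to the source of the formula graph with cost $(0,0,-1)$,
\item an arc from the sink of the reference graph to $t$ with cost $(0,0,-1)$.
\end{itemize}
All capacities are infinite, and one unit is sent from $s$ to $t$. The feasible
flows are the convex combinations of $s$-$t$-paths plus the nonnegative
combinations of cycles. Hence the image is \eqref{eq:image}, and by
Lemma~\ref{lem:diff} we have $|\YX|=1$ if and only if $\varphi$ is
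unsatisfiable.

The instance has size $L=2^{\cO(\sqrt n)}$ and is constructed within the same
time bound. An algorithm as in the statement would therefore decide
satisfiability in time $2^{\cO(cn)+\cO(\sqrt n)}$, where the hidden constants do
not depend on $c$. For small $c$, this contradicts ETH.
\end{proof}

\section{Enumerating Nondominated Faces}\label{sec:faces}

We finally ask whether faces of higher dimension behave better than extreme
points. A face of $\cP$ is \emph{nondominated} if it is the set of minimizers of
a weight vector $\lambda>0$. Equivalently, all of its points are nondominated,
cf.\ \citet{I74}.

\begin{definition}[Nondominated Face Enumeration]
Let $d\ge2$ and $j\in[0:d-1]$ be fixed. In the problem $\Faces(d,j)$, we are
given a pointed MOLP instance with $d$ objectives. The task is to enumerate the
nondominated $j$-dimensional faces of $\cP$. Each face is represented by the
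equations of its affine hull in reduced row echelon form.
\end{definition}

For $j=0$, the output is $\YX$. For $j=d-1$, facets parallel to a coordinate
axis are not part of the output. This distinguishes the problem from that of
\citet{BPST21}, whose output-sensitive algorithm lists all facets.

\begin{theorem}\label{thm:faces}
Assume $\cp\ne\cnp$, and let $d\ge2$ and $j\in[0:d-1]$ be fixed.
\begin{enumerate}
\item $\Faces(d,j)$ is in $\totalp$ if and only if $j=1$ or $d=2$.
\item Restricted to instances with an ideal point, $\Faces(d,j)$ is in $\totalp$
if and only if $j\le1$.
\end{enumerate}
\end{theorem}

\begin{proof}
The case $j=0$ is covered by Theorem~\ref{thm:bm} and
Corollaries~\ref{cor:two} and~\ref{cor:main}.

Let $j=1$. The weight vectors that are minimized on a given edge form a cone in
$\RR^d_{\ge}$, and this cone spans the hyperplane orthogonal to the edge. If the
edge is not parallel to a coordinate axis, the cone lies in no coordinate
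hyperplane. Its relative interior then consists of positive vectors, so the edge
is nondominated. A bounded edge is never parallel to an axis, since it could
otherwise be extended inside $\cP$ beyond its upper end.

The bounded edges of a pointed polyhedron connect all its extreme points.
Moreover, every extreme direction is the direction of an unbounded edge. To see
this, take $\lambda\in K^*$ that vanishes on $K$ exactly along the given ray.
The minimizers of $\lambda$ on $\cP$ form a pointed face with this ray as its
recession cone, and this face has an unbounded edge. Altogether, there are at
least $(|\YX|-1)+(|\YD|-d)$ nondominated edges. So Proposition~\ref{prop:dir}
computes $\YX$ and $\YD$ in output-polynomial time. For each pair of extreme
points, and for each extreme point and extreme direction, one linear program
then decides whether they span the set of minimizers of some $\lambda>0$.

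Let $j\ge2$. We construct an instance with a bounded feasible set that has a
nondominated $j$-dimensional face if and only if a given 3-CNF formula $\varphi$
is satisfiable. The clocking argument then completes the proof of both
statements.

We start with $d=3$ and $j=2$. In the instance of Theorem~\ref{thm:main}, add
the constraint $\sigma+\tau=1$ and replace the third objective by $\sigma$. The
image becomes
\[
\Y=\conv\bigl((Q\times\{0\})\cup(R\times\{1\})\bigr).
\]
If $\varphi$ is unsatisfiable, then $R\subseteq Q^+$ by Lemma~\ref{lem:new}.
Every positive weight vector is then minimized only at points with $y_3=0$, and
thus on a face of dimension at most $1$. If $k\in S$, then by \eqref{eq:weight}
the weight vector $(\lambda^k,1)$ has minimum $D^2-k^2+1$. The minimum is
attained at the affinely independent points $(\gamma(k-1),0)$, $(\gamma(k+1),0)$
and $(\gamma(k),1)$. So there is a nondominated face of dimension $2$.

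To increase $j$, let $a$ be the ideal point minus $\mathbf1$, and replace $\Y$
by the pyramid
\[
\conv\bigl((\Y\times\{0\})\cup\{(a,1)\}\bigr).
\]
It is the image of the bounded system $Ax\ge\alpha b$, $\alpha+\alpha'=1$,
$\alpha,\alpha'\ge0$ under the objectives $(Cx+\alpha'a,\alpha')$. Let
$(\lambda,\mu)>0$, and let $F$ be the set of minimizers of $\lambda$ on $\Y$.
The set of minimizers on the pyramid is $F\times\{0\}$, the apex, or the convex
hull of both. The last case occurs for
$\mu=\min_{y\in\Y}\lambda^Ty-\lambda^Ta$, which is positive. Hence the largest
dimension of a nondominated face grows by exactly one. After $j-2$ such steps,
we have the desired instance with $j+1$ objectives. Adding $d-j-1$ objectives
that are identically zero does not change the dimensions of the nondominated
faces.
\end{proof}

\section{Conclusion}

Unless $\cp=\cnp$, the ideal point assumption in Theorem~\ref{thm:bm} cannot be
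dropped for even one of three objectives. The obstacle is that an upper image
can have exponentially many extreme directions and a single extreme point. For
fixed $d$, output-sensitivity is restored on pointed instances if we also list
the extreme directions, or if we list the nondominated edges instead. Convex
relaxations of feasible combinatorial problems always have an ideal point, so
the known algorithms for their extreme points are not affected. We close with
two questions.

\paragraph{Totally Unimodular Matrices}
By Theorem~\ref{thm:flowup}, the existence of a second extreme point of a flow
problem can be decided in quasi-polynomial time for fixed $d$. Does this extend
to all totally unimodular constraint matrices, or is the problem $\cnp$-hard for
them?

\paragraph{Other Classes of Programs}
Both of our lower bounds for extreme points come from Lemma~\ref{lem:diff},
applied to a family of biobjective problems with superpolynomially many extreme
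points. Is there a natural class of linear programs that admits
superpolynomially many extreme directions for three objectives, but whose
extreme points can still be enumerated in output-polynomial time?

\begin{thebibliography}{99}\small

\bibitem[Ben-Tal and Nemirovski(2001)]{BN01}
A.~Ben-Tal and A.~Nemirovski. On polyhedral approximations of the second-order
cone. \emph{Mathematics of Operations Research} 26, 2001.

\bibitem[Bökler(2018)]{B18}
F.~Bökler. \emph{Output-sensitive Complexity of Multiobjective Combinatorial
Optimization with an Application to the Multiobjective Shortest Path Problem}.
PhD thesis, TU Dortmund, 2018.

\bibitem[Bökler et~al.(2017)]{BEMM17}
F.~Bökler, M.~Ehrgott, C.~Morris and P.~Mutzel. Output-sensitive complexity of
multiobjective combinatorial optimization. \emph{Journal of Multi-Criteria
Decision Analysis} 24, 2017. Numbering as in arXiv:1610.07204.

\bibitem[Bökler and Mutzel(2015)]{BM15}
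F.~Bökler and P.~Mutzel. Output-sensitive algorithms for enumerating the extreme
nondominated points of multiobjective combinatorial optimization problems. In
\emph{Proc.\ ESA}, 2015.

\bibitem[Bökler et~al.(2021)]{BPST21}
F.~Bökler, S.~N. Parragh, M.~Sinnl and F.~Tricoire. An outer approximation
algorithm for multi-objective mixed-integer linear and non-linear programming.
arXiv:2103.16647, 2021.

\bibitem[Carstensen(1983)]{C83}
P.~J. Carstensen. \emph{The Complexity of Some Problems in Parametric Linear and
Combinatorial Programming}. PhD thesis, University of Michigan, 1983.

\bibitem[Chillara, Gajjar and Raja(n.d.)]{CGR}
Chillara, Gajjar and Raja. Bounds for shortest paths with several parameters, as
reported in \emph{Polyhedral Structures for Parametric Linear Programs},
arXiv:2612.23316, 2026.

\bibitem[Disser and Skutella(2019)]{DS19}
Y.~Disser and M.~Skutella. The simplex algorithm is NP-mighty. \emph{ACM
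Transactions on Algorithms} 15, 2019.

\bibitem[Gajjar and Radhakrishnan(2019)]{GR19}
K.~Gajjar and J.~Radhakrishnan. Parametric shortest paths in planar graphs. In
\emph{Proc.\ FOCS}, 2019. arXiv:1811.05115.

\bibitem[Goldfarb(1983)]{G83}
D.~Goldfarb. Worst case complexity of the shadow vertex simplex algorithm.
Technical report, Columbia University, 1983.

\bibitem[Gusfield(1980)]{G80}
D.~Gusfield. \emph{Sensitivity Analysis for Combinatorial Optimization}. PhD
thesis, University of California, Berkeley, 1980.

\bibitem[Impagliazzo et~al.(2001)]{IPZ01}
R.~Impagliazzo, R.~Paturi and F.~Zane. Which problems have strongly exponential
complexity? \emph{Journal of Computer and System Sciences} 63, 2001.

\bibitem[Isermann(1974)]{I74}
H.~Isermann. Proper efficiency and the linear vector maximum problem.
\emph{Operations Research} 22, 1974.

\bibitem[Khachiyan et~al.(2008)]{KBBEG08}
L.~Khachiyan, E.~Boros, K.~Borys, K.~Elbassioni and V.~Gurvich. Generating all
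vertices of a polyhedron is hard. \emph{Discrete \& Computational Geometry} 39,
2008.

\bibitem[Lawler et~al.(1980)]{LLK80}
E.~L. Lawler, J.~K. Lenstra and A.~H.~G. Rinnooy Kan. Generating all maximal
independent sets: NP-hardness and polynomial-time algorithms. \emph{SIAM Journal
on Computing} 9, 1980.

\bibitem[Löhne and Weißing(2016)]{LW16}
A.~Löhne and B.~Weißing. Equivalence between polyhedral projection, multiple
objective linear programming and vector linear programming. \emph{Mathematical
Methods of Operations Research} 84, 2016.

\bibitem[Matsui(1996)]{M96}
T.~Matsui. NP-hardness of linear multiplicative programming and related
problems. \emph{Journal of Global Optimization} 9, 1996.

\bibitem[Mulmuley and Shah(2001)]{MS01}
K.~Mulmuley and P.~Shah. A lower bound for the shortest path problem.
\emph{Journal of Computer and System Sciences} 63, 2001.

\bibitem[Murty(1980)]{M80}
K.~G. Murty. Computational complexity of parametric linear programming.
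\emph{Mathematical Programming} 19, 1980.

\bibitem[Pardalos and Vavasis(1991)]{PV91}
P.~M. Pardalos and S.~A. Vavasis. Quadratic programming with one negative
eigenvalue is NP-hard. \emph{Journal of Global Optimization} 1, 1991.

\bibitem[Schrijver(1986)]{S86}
A.~Schrijver. \emph{Theory of Linear and Integer Programming}. Wiley, 1986.

\bibitem[Yarotsky(2017)]{Y17}
D.~Yarotsky. Error bounds for approximations with deep ReLU networks.
\emph{Neural Networks} 94, 2017.

\end{thebibliography}
\end{document}
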